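\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\re}{Re}

\title{Entropy cumulants and Gaussian limit of the\\ Bogoliubov-Kubo-Mori random state ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bogoliubov-Kubo-Mori (BKM) ensemble is the model of random states induced by the Hessian of von Neumann entropy. Sohail and Wei recently found its average entropy for every dimension $m$ and parameter $\alpha>-1$. We extend their formula to moments and cumulants of all orders. We also prove that, for all $m\geq2$ and $\alpha>-1$, the standardized entropy is within Kolmogorov distance $C/m$ of the Gaussian law, where $C$ is an absolute constant. When $m\to\infty$ with $\alpha=o(m)$, this distance is asymptotic to $1/(3\sqrt{\pi}\,m)$, and the entropy cumulant of each fixed order $k\geq2$ is asymptotic to $(-1)^{k}(2k-3)!\,m^{2-2k}/k!$.
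\end{abstract}

\noindent\textbf{Keywords:} Bogoliubov-Kubo-Mori metric; cumulants; Edgeworth expansion; random matrices; Toda equation; von Neumann entropy

\section{Introduction and main results}\label{sec:main}
Random states describe what entanglement looks like in a typical quantum system. An average entropy is a typical value only if the fluctuations around it are small. This is why the average formula of Page~\cite{Page93} has been followed by a long study of higher cumulants.

Let $\rho$ be an $m\times m$ density matrix with eigenvalues $\lambda_{1},\dots,\lambda_{m}$ and von Neumann entropy
\begin{equation}
S=-\sum_{i=1}^{m}\lambda_{i}\ln\lambda_{i}.
\end{equation}
Over the Hilbert-Schmidt ensemble, the variance of $S$ was established in~\cite{Wei17} and a recursion for all cumulants in~\cite{HW25}. Over the Bures-Hall ensemble, the variance and skewness were found in~\cite{Wei20BH,WHW25}. We consider the Bogoliubov-Kubo-Mori (BKM) ensemble
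\begin{equation}\label{eq:fBKM}
f(\lambda)\propto\delta\Big(1-\sum_{i=1}^{m}\lambda_{i}\Big)\prod_{i<j}(\lambda_{i}-\lambda_{j})(\ln\lambda_{i}-\ln\lambda_{j})\prod_{i=1}^{m}\lambda_{i}^{\alpha},\qquad\alpha>-1.
\end{equation}
Miller~\cite{Miller25} introduced the case $\alpha=-1/2$ as the volume measure of the Hessian metric of $S$, and found the average entropy for large $m$. He observed numerically that $S$ is nearly Gaussian, and left its concentration around the average as a conjecture. Throughout, we write
\begin{equation}
a=\alpha+1,\qquad\beta=ma+\frac{m(m-1)}{2},
\end{equation}
and $\psi_{i}$ denotes the $(i+1)$-th derivative of $\ln\Gamma$. The main result of Sohail and Wei~\cite{SW26} is
\begin{equation}\label{eq:mean}
\E[S]=\psi_{0}(\beta+1)-\frac{\E[T]}{\beta},\qquad
\E[T]=\frac{m(m+1)}{2}+\sum_{i=0}^{m-1}\binom{m}{i+1}\Big(\alpha+\frac{m+1}{i+2}\Big)\frac{\psi_{i}(a)}{i!}.
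\end{equation}
Here the induced entropy $T$ and the spectral moments $R_{l}$ are the statistics
\begin{equation}
T=\sum_{i=1}^{m}x_{i}\ln x_{i},\qquad R_{l}=\sum_{i=1}^{m}x_{i}^{l}
\end{equation}
of the unconstrained ensemble on $(0,\infty)^{m}$, whose density is proportional to
\begin{equation}\label{eq:BKM}
\prod_{i<j}(x_{i}-x_{j})(\ln x_{i}-\ln x_{j})\prod_{i=1}^{m}x_{i}^{\alpha}\ee^{-x_{i}}.
\end{equation}
They deduce~(\ref{eq:mean}) from
\begin{equation}\label{eq:ER}
\E[R_{l}]=\sum_{i=0}^{m-1}\binom{m}{i+1}\frac{l^{i}}{i!}\left(\frac{\Gamma(a+l)}{\Gamma(a)}\right)^{(i)},\qquad l\geq0,
\end{equation}
where the superscript $(i)$ means $\partial_{a}^{i}$, and they pose the higher cumulants as an open problem. Huang, Wei, Wei and Forrester~\cite{HWWF26} have since rederived~(\ref{eq:mean}) and~(\ref{eq:ER}) from a Toda equation. To our knowledge, neither the variance nor a limit law of $S$ has been obtained for this ensemble.

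We first extend~(\ref{eq:ER}) to joint cumulants $\kappa(\cdot,\dots,\cdot)$ of any order. Given $l_{1},\dots,l_{k}$ and $B\subseteq\{1,\dots,k\}$, put $l_{B}=\sum_{i\in B}l_{i}$ and $L=l_{1}+\dots+l_{k}$. For $0\leq i<m$ and $0\leq j\leq m$, define
\begin{equation}\label{eq:M}
M_{i,j}(l)=\sum_{\nu=0}^{\min(i,j)}\binom{j}{\nu}\frac{l^{j-\nu}}{(i-\nu)!}\left(\frac{\Gamma(a+l)}{\Gamma(a)}\right)^{(i-\nu)}.
\end{equation}

\begin{proposition}\label{p:exact}
For $m,k\geq1$, $\alpha>-1$ and $l_{1},\dots,l_{k}>0$,
\begin{equation}\label{eq:exact}
\kappa(R_{l_{1}},\dots,R_{l_{k}})=\frac{1}{L}\sum_{(B_{1},\dots,B_{p})}(-1)^{p-1}\sum_{i_{1},\dots,i_{p-1}=0}^{m-1}\ \prod_{j=1}^{p}M_{i_{j-1},i_{j}}(l_{B_{j}}),
\end{equation}
where $i_{0}=m-1$, $i_{p}=m$, and the first sum is over all ordered partitions of $\{1,\dots,k\}$ into nonempty blocks.
\end{proposition}
Proposition~\ref{p:exact} is proved in Section~\ref{sec:P1}. Its case $k=1$ is~(\ref{eq:ER}). It gives all moments of the entropy as finite sums.

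\begin{corollary}\label{c:exact}
For $m,k\geq1$ and $\alpha>-1$,
\begin{equation}\label{eq:Sk}
\E[S^{k}]=(-1)^{k}\,\partial_{l_{1}}\cdots\partial_{l_{k}}\left(\frac{\Gamma(\beta)}{\Gamma(\beta+L)}\sum_{\pi}\prod_{B\in\pi}\kappa(R_{l_{i}}:i\in B)\right)\Bigg|_{l_{1}=\dots=l_{k}=1},
\end{equation}
where $\pi$ runs over the partitions of $\{1,\dots,k\}$ and each factor is given by~(\ref{eq:exact}). For $k\geq2$, the $k$-th cumulant $\kappa_{k}(S)$ equals $(-1)^{k-1}\psi_{k-1}(\beta+1)$ plus a polynomial of degree at most $k$ in $\psi_{1}(a),\dots,\psi_{m+k-2}(a)$ with coefficients rational in $a$. The variance is
\begin{equation}\label{eq:varS}
\kappa_{2}(S)=-\psi_{1}(\beta+1)+\frac{\kappa_{2}(T)-2\E[T]-\E[T]^{2}/\beta}{\beta(\beta+1)},
\end{equation}
where $\E[T]$ is given in~(\ref{eq:mean}) and
\begin{align}
\kappa_{2}(T)&=\sum_{i=0}^{m-1}\binom{m}{i+1}\frac{2^{i}}{i!}\left(a(a+1)\Big(\big(\psi_{0}(a+2)+\tfrac{i}{2}\big)^{2}+\psi_{1}(a+2)-\tfrac{i}{4}\Big)\right)^{(i)}-\sum_{i,j=0}^{m-1}\dot{M}_{i,j}\dot{M}_{j,i},\label{eq:varT}\\
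\dot{M}_{i,j}&=\sum_{\nu=0}^{\min(i,j)}\binom{j}{\nu}\frac{\big(a(\psi_{0}(a+1)+j-\nu)\big)^{(i-\nu)}}{(i-\nu)!}.\nonumber
\end{align}
\end{corollary}
Corollary~\ref{c:exact} is proved in Section~\ref{sec:C1}. For a qubit, the variance takes the following form.

\medskip
$\blacktriangleright~m=2$:
\begin{equation}
\kappa_{2}(S)=\frac{a\,\psi_{2}(a+1)}{2a+1}+\frac{(a^{2}+5a+1)\psi_{1}(a+1)}{(a+1)(2a+1)}-\left(\frac{1+a\psi_{1}(a+1)}{2a+1}\right)^{2}-\psi_{1}(2a+2).
\end{equation}

$\blacktriangleright~m=2$, $\alpha=-1/2$:
\begin{equation}
\kappa_{2}(S)=\frac{7\pi^{2}}{12}-\frac{\pi^{4}}{64}-\frac{7}{2}\zeta(3)\approx0.02805.
\end{equation}

The sums above grow in length with $m$ and contain large cancellations, so they do not display the size of the cumulants. The remaining results concern large $m$. We again begin with spectral moments, for the exponents near $1$ that the entropy requires.

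\begin{proposition}\label{p:limit}
Fix $k\geq1$ and let $m\to\infty$ with $-1<\alpha=o(m)$. Locally uniformly in the complex polydisc $|l_{i}-1|<1/(100k)$,
\begin{equation}\label{eq:limit}
m^{k-2-L}\,\kappa(R_{l_{1}},\dots,R_{l_{k}})\longrightarrow\frac{\Gamma(L)}{\Gamma(L-k+3)}\prod_{i=1}^{k}\frac{l_{i}^{\,l_{i}}}{\Gamma(l_{i})}.
\end{equation}
\end{proposition}
The proof is in Section~\ref{sec:P2}. For $k=1$, the limit is the known moment $l^{l}/\Gamma(l+2)$ of the Dykema-Haagerup law~\cite{DH04,Cheliotis18}. The ratio of gamma functions in~(\ref{eq:limit}) is the one that occurs, with integer arguments, in Tutte's enumeration of slicings~\cite{Tutte62}.

\begin{theorem}\label{t:cum}
Fix $k\geq2$.
\begin{enumerate}
\item[(a)] There is a constant $C_{k}$ such that, for all $m\geq C_{k}$ and all $\alpha>-1$,
\begin{equation}\label{eq:bounds}
|\kappa_{k}(S)|\leq C_{k}\frac{m^{2}}{\beta^{k}},\qquad\kappa_{2}(S)\geq\frac{m^{2}}{C_{k}\beta^{2}}.
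\end{equation}
\item[(b)] If $m\to\infty$ with $-1<\alpha=o(m)$, then
\begin{equation}\label{eq:Slimit}
m^{2k-2}\kappa_{k}(S)\longrightarrow(-1)^{k}\frac{(2k-3)!}{k!}.
\end{equation}
\end{enumerate}
\end{theorem}
Theorem~\ref{t:cum} is proved in Section~\ref{sec:T1}. For fixed $\alpha$, the variance is asymptotic to $1/(2m^{2})$. By Chebyshev's inequality, this proves the concentration conjectured in~\cite{Miller25}. Our last result accounts for the Gaussian shape observed there. Let $\Phi$ be the standard normal distribution function, and put
\begin{equation}
W=\frac{S-\E[S]}{\sqrt{\kappa_{2}(S)}},\qquad d_{m,\alpha}=\sup_{x\in\mathbb{R}}\big|\mathbb{P}(W\leq x)-\Phi(x)\big|.
\end{equation}

\begin{theorem}\label{t:clt}
There is an absolute constant $C$ such that, for all $m\geq C$ and all $\alpha>-1$,
\begin{equation}\label{eq:edge}
\sup_{x\in\mathbb{R}}\Big|\mathbb{P}(W\leq x)-\Phi(x)+\frac{\kappa_{3}(W)}{6}\Phi'''(x)\Big|\leq Cm^{-3/2},
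\end{equation}
and such that $d_{m,\alpha}\leq C/m$ for all $m\geq2$ and all $\alpha>-1$. The order $1/m$ cannot be improved: if $m\to\infty$ with $\alpha=o(m)$, then $m\,d_{m,\alpha}\to1/(3\sqrt{\pi})$.
\end{theorem}
Theorem~\ref{t:clt} is proved in Section~\ref{sec:T2}.

Several of our tools come from earlier work. We start from the moment determinant of~\cite{SW26} and read it as the determinant of a compressed operator, as Breuer and Duits~\cite{BD17} do for biorthogonal ensembles. Contour integrals with a Cauchy determinant were used for exponential statistics by Br\'ezin and Hikami~\cite{BH07}, and nested contours for products of random matrices in~\cite{Ahn19,GS18}. For small $a$, poles of the gamma function obstruct the nesting here, and Lemma~\ref{l:bound} shows that their effect is negligible. The Toda approach to entropy cumulants was proposed in~\cite{HWWF26}, and the linear part of our equation~(\ref{eq:toda}) is Eq.~(124) there. We solve the nonlinear equation to leading order with the help of a boundary identity at $a=0$.

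\section{Derivation of cumulant formulas and Gaussian limit}
Section~\ref{sec:aux} contains five lemmas. The exact formulas, proved in Sections~\ref{sec:P1} and~\ref{sec:C1}, need only the first. The asymptotic results are proved in Sections~\ref{sec:P2} to~\ref{sec:T2}. In all estimates $m$ is sufficiently large. Thresholds for $m$, the positive constants $C,c$, and implied constants never depend on $a$.

\subsection{Technical preliminaries}\label{sec:aux}
We use two facts from~\cite[Lemmas 1 and 2 and their proofs]{SW26}. First, the trace $R=R_{1}$ has the gamma law of shape $\beta$. It is independent of $\lambda=x/R$, which has the law~(\ref{eq:fBKM}), and
\begin{equation}\label{eq:TS}
T=R\ln R-RS.
\end{equation}
Second,
\begin{equation}\label{eq:norm}
\det\big(\Gamma^{(i)}(a+j)\big)_{i,j=0}^{m-1}=\Gamma(a)^{m}\prod_{i=1}^{m}\Gamma(i).
\end{equation}

For a meromorphic function $h$ on $\mathbb{C}$, let $Ph$ and $\Res h$ be its principal part and residue at $0$, and let $Q=1-P$. Define
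\begin{equation}
G(z)=z^{m}\Gamma(a+z),\qquad(X_{l}h)(z)=\frac{G(z+l)}{G(z)}h(z+l),
\end{equation}
so that $X_{l}X_{l'}=X_{l+l'}$ and
\begin{equation}\label{eq:basis}
X_{l}z^{j-m}=z^{-m}(z+l)^{j}\,\frac{\Gamma(a+z+l)}{\Gamma(a+z)}.
\end{equation}
Let $\mathcal{V}$ be the span of $z^{-m},\dots,z^{-1}$. If $\re l>-a$, then $PX_{l}1\in\mathcal{V}$, and $PX_{l}$ restricts to an operator $M(l)$ on $\mathcal{V}$. We use commuting variables $t_{1},\dots,t_{k}$ with $t_{i}^{2}=0$, and write
\begin{equation}\label{eq:F}
t^{B}=\prod_{i\in B}t_{i},\qquad\mathcal{L}=\sum_{i=1}^{k}l_{i}t_{i}\partial_{t_{i}},\qquad F=\ln\E\big[\ee^{\sum_{i}t_{i}R_{l_{i}}}\big]=\sum_{B\neq\emptyset}t^{B}\kappa(R_{l_{i}}:i\in B).
\end{equation}

\begin{lemma}\label{l:op}
Let $l_{1},\dots,l_{k}$ be complex numbers with $\re l_{B}>-a$ for all $B$. Then
\begin{equation}\label{eq:det}
F=\ln\det\mathcal{M},\qquad\mathcal{M}=I+\sum_{B\neq\emptyset}t^{B}M(l_{B}),
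\end{equation}
and
\begin{align}
L\,\kappa(R_{l_{1}},\dots,R_{l_{k}})&=\sum_{(B_{1},\dots,B_{p})}(-1)^{p-1}\Res X_{l_{B_{1}}}PX_{l_{B_{2}}}\cdots PX_{l_{B_{p}}}1\label{eq:blocks}\\
&=\sum_{\sigma}\Res X_{l_{\sigma(1)}}\Pi_{1}X_{l_{\sigma(2)}}\cdots\Pi_{k-1}X_{l_{\sigma(k)}}1.\label{eq:perms}
\end{align}
The last sum is over permutations of $\{1,\dots,k\}$, with $\Pi_{j}=Q$ if $\sigma(j)<\sigma(j+1)$ and $\Pi_{j}=-P$ otherwise.
\end{lemma}

\begin{proof}
Put $\omega(x)=\prod_{i}(1+t_{i}x^{l_{i}})=\sum_{B}t^{B}x^{l_{B}}$. Then $\ee^{F}=\E[\prod_{j}\omega(x_{j})]$, and Andr\'eief's identity gives
\[
\ee^{F}=\det\Big(\sum_{B}t^{B}\,\Gamma^{(i)}(a+j+l_{B})\Big)_{i,j=0}^{m-1}\Big/\det\big(\Gamma^{(i)}(a+j)\big)_{i,j=0}^{m-1}.
\]
The functions $e_{j}=\Gamma(a+z+j)/G(z)$, $0\leq j<m$, form a basis of $\mathcal{V}$, because $z^{m}e_{j}$ is a polynomial of degree $j$. The functionals $e_{i}^{*}(h)=\partial_{z}^{i}(Gh)(0)$, $0\leq i<m$, form a basis of its dual, and they vanish on functions regular at $0$. Hence $e_{i}^{*}(M(l)e_{j})=e_{i}^{*}(X_{l}e_{j})=\Gamma^{(i)}(a+j+l)$, which proves~(\ref{eq:det}).

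For $h\in\mathcal{V}$, put $Jh=P(zh)$, so that $zh=Jh+\Res h$. Applying $P$ to $X_{l}(zh)=(z+l)X_{l}h$ gives
\[
l\,M(l)h=[M(l),J]h+(\Res h)\,PX_{l}1.
\]
Since $\tr(\mathcal{M}^{-1}[\mathcal{M},J])=0$, it follows that
\[
\mathcal{L}F=\tr\big(\mathcal{M}^{-1}\mathcal{L}\mathcal{M}\big)=\Res\mathcal{M}^{-1}\sum_{B\neq\emptyset}t^{B}PX_{l_{B}}1.
\]
Expanding $\mathcal{M}^{-1}$ and taking the coefficient of $t_{1}\cdots t_{k}$ proves~(\ref{eq:blocks}).

Now list each block in increasing order. An ordered partition becomes a permutation with bars between blocks, and each bar carries the operator $-P$. A bar is compulsory at a descent and optional at an ascent. Summing over the optional bars gives $1-P=Q$ at each ascent, which is~(\ref{eq:perms}).
\end{proof}

The next lemma is the main estimate. We use the two scales
\begin{equation}
n=m+a,\qquad\ell=\sqrt{n/m},
\end{equation}
and note that $mn/4\leq\beta\leq mn$ for $m\geq2$.

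\begin{lemma}\label{l:bound}
Fix $s_{0}\geq1$. There is a constant $C$ such that, for $m\geq C$ and $1\leq k\leq m^{1/10}$,
\begin{equation}\label{eq:key}
\big|n^{-q_{1}-\dots-q_{k}}\kappa(R_{q_{1}},\dots,R_{q_{k}})\big|\leq(Ck)^{5k}m^{2-k}
\end{equation}
for complex exponents in each of the following cases:
\begin{enumerate}
\item[(i)] $a\leq100m$ and $q_{i}=sl_{i}$, where $0<s\leq s_{0}$ and $|l_{i}-1|\leq1/(100k)$;
\item[(ii)] $a>100m$ and $|q_{i}|\leq s_{0}\ell$.
\end{enumerate}
In case (i), with $s=1$ and $k$ fixed, we also have
\begin{equation}\label{eq:da}
\partial_{a}^{j}\kappa(R_{l_{1}},\dots,R_{l_{k}})=O\big(m^{\re L+2-k-j}\big),\qquad j=0,1,2.
\end{equation}
For real $l$ with $|l-1|\leq1/100$,
\begin{equation}\label{eq:one}
m^{-l}\,\partial_{a}\E[R_{l}]\big|_{a=1}\longrightarrow\frac{l^{l}}{\Gamma(l+1)}.
\end{equation}
\end{lemma}

\begin{proof}
In this proof, $C$ and $c$ do not depend on $k$ or $s$.

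\emph{Step 1: contours.} In case (ii), set $s=\ell$ and $l_{i}=q_{i}/\ell$. Here $4m\ell\leq a/2$, so Lemma~\ref{l:op} applies. By the maximum principle and continuity, we may assume in this case that $|l_{i}|=s_{0}$ and $L\neq0$.

Let $\mathcal{K}$ be the normalized cumulant in~(\ref{eq:key}). In both cases, the substitution $z=su$ shows that $L\mathcal{K}$ equals the sum~(\ref{eq:perms}), where $X_{l}$ now stands for
\begin{equation}\label{eq:phi}
(X_{l}h)(u)=\phi_{l}(u)h(u+l),\qquad\phi_{l}(u)=g_{l}(u)\Big(1+\frac{l}{u}\Big)^{m},\qquad g_{l}(u)=n^{-sl}\frac{\Gamma(a+su+sl)}{\Gamma(a+su)}.
\end{equation}
For $1\leq j\leq k$ we define a positively oriented path $\gamma_{j}$. In case (ii), it is the circle $|u|=m(1+j/k)$. In case (i), it is the part with $|u|\geq\sqrt{m}$ of the boundary of the sector
\[
D_{j}=\Big\{u:\ |u|\leq m\Big(1+\frac{j}{k}\Big),\ |\arg u|\leq\frac{2\pi}{3}+\frac{\pi j}{12k}\Big\}.
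\]
We claim that
\begin{equation}\label{eq:paths}
L\mathcal{K}=\int_{\gamma_{1}}\!\!\cdots\!\int_{\gamma_{k}}\sum_{\sigma}\prod_{j=1}^{k-1}\frac{1}{u_{\sigma(j+1)}-u_{\sigma(j)}-l_{\sigma(j)}}\prod_{i=1}^{k}\frac{\phi_{l_{i}}(u_{i})\dd u_{i}}{2\pi\ii}+\mathcal{E},
\end{equation}
where $|\mathcal{E}|\leq\ee^{-c\sqrt{m}}$ in case (i) and $\mathcal{E}=0$ in case (ii). The basic identity is the following. If a simple closed contour surrounds $0$, and $f$ has no other pole on or inside it, then
\begin{equation}\label{eq:cauchy}
\oint\frac{f(u)}{u-z}\frac{\dd u}{2\pi\ii}=\begin{cases}(Qf)(z),&z\text{ inside},\\-(Pf)(z),&z\text{ outside}.\end{cases}
\end{equation}
In case (ii), $\Gamma(a+su)$ is holomorphic for $|u|\leq4m$, so every partial product in~(\ref{eq:perms}) is holomorphic for $0<|u|\leq3m$. The circle $\gamma_{i}+l_{i}$ is inside $\gamma_{j}$ for $i<j$ and outside it for $i>j$. Repeated use of~(\ref{eq:cauchy}) proves the claim in this case.

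\emph{Step 2: the claim in case (i).} Let
\[
\Sigma_{d}=\big\{\tfrac14+\varrho\ee^{\ii\vartheta}:\ 0\leq\varrho\leq d,\ |\vartheta|\leq5\pi/6\big\}.
\]
Let $l=l_{B}$ for a nonempty $B$, so that $l$ is within $1/100$ of the integer $|B|$. We need two bounds:
\begin{align}
|g_{l}(u)|&\leq m^{Ck}&&\text{if }u+l\in\Sigma_{4m},\label{eq:E1}\\
|1+l/u|^{m}&\leq\ee^{-cm/(k+\varrho)}&&\text{if }u+l=\tfrac14+\varrho\ee^{\ii\vartheta},\ \ 3\pi/5\leq|\vartheta|\leq5\pi/6.\label{eq:E2}
\end{align}
For~(\ref{eq:E1}), put $\zeta=a+s(u+l)$, so that $s/10\leq|\zeta|\leq Cm$, and write
\[
\frac{\Gamma(\zeta)}{\Gamma(\zeta-sl)}=\Big(1-\frac{sl}{\zeta}\Big)\frac{\Gamma(1+\zeta)}{\Gamma(1+\zeta-sl)}.
\]
The first factor is $O(k)$. The second is a product of $O(k)$ linear factors and one ratio $\Gamma(1+\zeta)/\Gamma(1+\zeta-\epsilon)$ with $|\epsilon|\leq1$. By Stirling's formula this ratio is $O(m)$, since $1+\zeta$ stays in a fixed sector away from the poles. For~(\ref{eq:E2}), note that $|u|\leq2(|l|+\varrho)$ and
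\[
|u|^{2}-|u+l|^{2}=|l|^{2}-\tfrac12\re l-2\varrho|l|\cos(\vartheta-\arg l)\geq c(|l|+\varrho).
\]

Suppose that $h$ is holomorphic near $\Sigma_{d}$, where $3m\leq d\leq4m$. The only possible pole of $X_{l}h$ in $\Sigma_{d}-l$ is $0$. On the boundary of this set, $|\phi_{l}|\leq m^{Ck}$. This follows from~(\ref{eq:E1}), together with~(\ref{eq:E2}) on the two rays and $|1+l/u|^{m}\leq\ee^{k}$ on the arc. The set $\Sigma_{d-3k}$ lies inside, at distance at least $c$ from the boundary. By~(\ref{eq:cauchy}), $QX_{l}h$ is holomorphic near $\Sigma_{d-3k}$ and is bounded there by $m^{Ck}\sup_{\Sigma_{d}}|h|$. By induction, every function
\begin{equation}\label{eq:chain}
h=QX_{l_{B_{1}}}\cdots QX_{l_{B_{p}}}1,\qquad0\leq p\leq k,
\end{equation}
is holomorphic and bounded by $m^{Ck^{2}}$ on $\Sigma_{3m}$.

Let $f=X_{l_{\sigma(\nu)}}\Pi_{\nu}\cdots X_{l_{\sigma(k)}}1$ be a partial product in~(\ref{eq:perms}). Substituting $-P=Q-1$ writes $f$ as a signed sum of at most $2^{k}$ terms $X_{l}h$, with $l=l_{B}$ and $h$ as in~(\ref{eq:chain}). For each term separately, close $\gamma_{j}$ by joining its endpoints to $1/4-l$ with two segments. The closed contour lies in $\Sigma_{3m}-l$ and surrounds no pole of $X_{l}h$ other than $0$. On the segments, (\ref{eq:E1}) and~(\ref{eq:E2}) give $|X_{l}h|\leq m^{Ck^{2}}\ee^{-c\sqrt{m}}$.

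This closed contour is obtained from $\partial D_{j}$ by moving points a distance $O(k)$. For $i\neq j$, the path $\gamma_{i}+l_{i}$ is at distance at least $c\sqrt{m}/k\gg k$ from $\partial D_{j}$. It is therefore inside the contour if $i<j$, and outside if $i>j$. Apply~(\ref{eq:cauchy}) to each term and discard the segments. For $z\in\gamma_{i}+l_{i}$, we obtain
\[
\int_{\gamma_{j}}\frac{f(u)}{u-z}\frac{\dd u}{2\pi\ii}=O\big(m^{Ck^{2}}\ee^{-c\sqrt{m}}\big)+\begin{cases}(Qf)(z),&i<j,\\-(Pf)(z),&i>j.\end{cases}
\]
Likewise, $\int_{\gamma_{j}}f\dd u/(2\pi\ii)=\Res f$ up to the same error. Insert these formulas successively into~(\ref{eq:perms}). Each integration multiplies an error by at most $m^{Ck}$, and there are $k!$ permutations. Since $k^{2}\leq m^{1/5}$, the total error is at most $\ee^{-c\sqrt{m}}$ for a smaller $c$. This proves~(\ref{eq:paths}).

For $s=1$, this argument is unchanged if $a$ is moved into the complex plane by at most $1/100$, with $n$ held fixed. Both the operator sum and the integral are holomorphic in $a$ there. By Cauchy's estimate, $\partial_{a}\mathcal{E}$ and $\partial_{a}^{2}\mathcal{E}$ are also $O(\ee^{-c\sqrt{m}})$.

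\emph{Step 3: cancellation.} Around any cycle through all $k$ indices, the quantities $u_{i}+l_{i}-u_{j}$ add up to $L$. Grouping the permutations in~(\ref{eq:paths}) by cyclic rotation therefore shows that their sum is $L$ times the contribution of the $k$-cycles to the Cauchy determinant
\[
\det\Big(\frac{1}{u_{i}+l_{i}-u_{j}}\Big)=\prod_{i}\frac{1}{l_{i}}\prod_{i<j}(1+\epsilon_{ij}),\qquad\epsilon_{ij}=\frac{-l_{i}l_{j}}{(u_{i}+l_{i}-u_{j})(u_{j}+l_{j}-u_{i})}.
\]
This evaluation holds for every subset of the indices. Expand its left side by cycles and its right side by connected components of graphs. Induction on the size of the subset identifies the full cycles with the connected graphs. Thus
\begin{equation}\label{eq:graphs}
\mathcal{K}=\int_{\gamma_{1}}\!\!\cdots\!\int_{\gamma_{k}}\ \sum_{H}\prod_{\{i,j\}\in H}\epsilon_{ij}\ \prod_{i=1}^{k}\frac{\phi_{l_{i}}(u_{i})\dd u_{i}}{2\pi\ii\,l_{i}}+\frac{\mathcal{E}}{L},
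\end{equation}
where $H$ runs over the connected graphs on $\{1,\dots,k\}$.

\emph{Step 4: estimates.} We have $\psi_{0}(\zeta)=\ln\zeta+O(1/|\zeta|)$ throughout $|\arg\zeta|\leq5\pi/6$, and
\[
\ln g_{l}(u)=sl\int_{0}^{1}\big(\psi_{0}(a+su+\tau sl)-\ln n\big)\dd\tau.
\]
Take $l=l_{i}$ and $u\in\gamma_{i}$. In case (i), the argument of $\psi_{0}$ has modulus between $cs|u|$ and $Cn$, so $\re\ln g_{l}\leq C$. In case (ii), the integrand is $O(1/\ell)$, which gives the same bound. On the rays of $\gamma_{i}$ we have $\re(l/u)\leq-c/|u|$, while on arcs and circles $m\leq|u|\leq2m$. Hence $|\phi_{l_{i}}(u)|\leq C\ee^{-cm/|u|}$ on $\gamma_{i}$, and
\begin{equation}\label{eq:vertex}
\int_{\gamma_{i}}|\phi_{l_{i}}(u)|\,|u|^{-d}\,|\mathrm{d}u|\leq C(Ck)^{d}m^{1-d},\qquad0\leq d\leq k+1.
\end{equation}
On distinct paths, $|u_{i}-u_{j}|\geq c\max(|u_{i}|,|u_{j}|)/k$. Therefore
\[
|\epsilon_{ij}|\leq\frac{Ck^{2}}{|u_{i}u_{j}|}\leq\frac{Ck^{2}}{m},\qquad\prod_{i<j}(1+|\epsilon_{ij}|)\leq C.
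\]
Every connected graph contains a spanning tree, so the sum over $H$ is at most $C$ times the sum of $\prod|\epsilon_{ij}|$ over trees. There are $k^{k-2}$ trees, each with degree sum $2k-2$. By~(\ref{eq:vertex}), the integral in~(\ref{eq:graphs}) is at most
\[
C^{k}\,k^{k-2}\,(Ck^{2})^{k-1}\,(Ck)^{2k-2}\,m^{k-(2k-2)},
\]
which proves~(\ref{eq:key}).

In case (i) with $s=1$ and $n$ held fixed, $\partial_{a}^{j}\phi_{l_{i}}=O(|u|^{-j})\phi_{l_{i}}$ on $\gamma_{i}$ for $j=1,2$. By~(\ref{eq:vertex}), each derivative gains a factor $1/m$, which proves~(\ref{eq:da}). Finally, take $k=1$, $a=1$ and $u=mv$ in the derivative of~(\ref{eq:graphs}). By dominated convergence, the left side of~(\ref{eq:one}) tends to $\int v^{l-1}\ee^{l/v}\dd v/(2\pi\ii)$ over $\partial D_{1}/m$. After the substitution $v\mapsto1/v$, this is Hankel's integral for $l^{l}/\Gamma(l+1)$.
\end{proof}

We now pass from powers to the functions needed for the entropy. Put $b=\beta\ee^{-\E[S]}$, and define the following functions of $x>0$:
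\begin{equation}
y=x/b,\qquad\eta=\ell(y-1),\qquad\xi=\ell\ln y,\qquad f_{0}=\ell^{2}(y\ln y-y+1).
\end{equation}
Write $\N(f)=\sum_{i}f(x_{i})$ and $\overline{\N}(f)=\N(f)-\E[\N(f)]$. We call $f$ \emph{admissible} if it is $f_{0}$, or $\eta^{j}y^{q}$ with $q\geq0$, or $\eta^{j}y^{q}\xi$ with $q\geq1$, where $j\geq0$ is an integer.

\begin{lemma}\label{l:lin}
We have $\ln(b/n)=O(1/\ell)$. For admissible $f$ and fixed $p<\infty$,
\begin{equation}\label{eq:lin}
\E[\N(f)]=O(m),\qquad\|\overline{\N}(f)\|_{p}=O(1),
\end{equation}
uniformly for bounded $j$ and $q$. For $2\leq k\leq m^{1/10}$, every joint cumulant of order $k$ of $\N(f_{0})$ and $\N(\eta)$ has modulus at most $(Ck)^{6k}m^{2-k}$, with $C$ absolute.
\end{lemma}

\begin{proof}
We first prove the assertions about $\N$ with $n$ in place of $b$.

If $a\leq100m$, then $\ell$ is bounded. Each admissible function is then a linear combination, with bounded coefficients, of functions $y^{q}$ with $q\geq0$ and $y^{q}\ln y=q^{-1}\partial_{l}y^{ql}|_{l=1}$ with $q\geq1$. The cumulants of each nonconstant term are bounded by Lemma~\ref{l:bound}(i) with $s=q$. By Cauchy's estimate, each derivative in an $l_{i}$ costs a factor $100k$. The functions $f_{0}$ and $\eta$ involve only constants and $s=1$, so their joint cumulants are covered too.

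If $a>100m$, each admissible function is an entire function of $\xi$, bounded by $C\ee^{C|\xi|}$ uniformly in $\ell$. Its Borel transform $\tilde{f}(l)=\sum_{i}\partial_{\xi}^{i}f|_{\xi=0}\,l^{-i-1}$ is thus bounded on a sufficiently large fixed circle $|l|=s_{0}$, and $f=\oint\tilde{f}(l)\,y^{\ell l}\dd l/(2\pi\ii)$. Lemma~\ref{l:bound}(ii) now applies. In both cases, the cumulant bounds of fixed order imply~(\ref{eq:lin}).

Taking $f=y\xi$ gives $\E[T]-\beta\ln n=O(mn/\ell)$. By~(\ref{eq:mean}),
\[
\ln b=\E[T]/\beta+O(1/\beta)=\ln n+O(1/\ell).
\]
Replacing $n$ by $b$ in~(\ref{eq:key}) therefore costs at most $C^{k}$, and the same argument works with $b$.
\end{proof}

Define the random variables
\begin{equation}\label{eq:ZU}
r=\frac{R}{\beta},\qquad Z=\frac{\beta}{m}(S-\E[S]),\qquad\chi=\beta(r\ln r-r+1),\qquad U=rZ-\frac{\chi}{m}.
\end{equation}
By~(\ref{eq:TS}),
\begin{equation}\label{eq:Ulin}
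U-\E[U]=-\frac{b}{n}\,\overline{\N}(f_{0}),\qquad r-1=\frac{b}{\beta\ell}\,\overline{\N}(\eta).
\end{equation}
The gamma law gives $\|r-1\|_{p}=O(\beta^{-1/2})$ and $\|1/r\|_{p}=O(1)$ for fixed $p$. Also, $0\leq\chi\leq\beta(r-1)^{2}$ and $\E[U]=-\E[\chi]/m$. Hence $\chi$, $U$ and $Z$ are bounded in every $L^{p}$. The next lemma shows, by repeated integration by parts in the manner of Malliavin, that $Z$ is not degenerate.

\begin{lemma}\label{l:ibp}
We have $\kappa_{2}(Z)\geq c$. For each fixed $j$ and all real $t\neq0$,
\begin{equation}\label{eq:decay}
\big|\E[\ee^{\ii tZ}]\big|\leq C_{j}\big(|t|^{-1}+m^{-1}\big)^{j}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\A$ be the class of random variables, indexed by $m$ and $a$, that are built from bounded constants, $1/r$, and the $\overline{\N}(f)$ with $f$ admissible. We allow a fixed number of sums, products, and integrations over a bounded range of the exponent $q$. Members of $\A$ are bounded in every $L^{p}$. The class contains $\N(f)/m$ for admissible $f$. It also contains $m(r-1)$ and $m(1/r-1)$, by~(\ref{eq:Ulin}) and $b/\beta=O(1/m)$.

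Consider the vector field
\[
\D=\frac{1}{m}\sum_{i=1}^{m}x_{i}(y_{i}-1)\partial_{x_{i}}.
\]
The operator $x(y-1)\partial_{x}$ sends $y^{q}$, $\eta$, $\xi$, $f_{0}$ to $q(y^{q+1}-y^{q})$, $y\eta$, $\eta$, $y\eta\xi$, respectively. Hence $\D\A\subseteq\A$.

Integration by parts against~(\ref{eq:BKM}) gives $\E[\D Y]=-\E[\Xi Y]$ for the functions $Y$ used below. There are no boundary terms: the factor $x_{i}^{\alpha+1}$ dominates the logarithms at $x_{i}=0$, and a fixed power of $1/r$ is harmless for large $\beta$. Using $(y_{i}-y_{j})/(\ln y_{i}-\ln y_{j})=\int_{0}^{1}y_{i}^{q}y_{j}^{1-q}\dd q$, we find
\[
m\,\Xi=\text{const}+\Big(m+\frac12\Big)\N(y)+\frac{\alpha-b}{\ell}\N(\eta)-\frac{b}{\ell^{2}}\N(\eta^{2})+\frac12\int_{0}^{1}\N(y^{q})\N(y^{1-q})\dd q.
\]
By Lemma~\ref{l:lin}, both $(\alpha-b)/\ell$ and $b/\ell^{2}$ are $O(m)$. Center each statistic and use $\E[\Xi]=0$ to bound the remaining constant. This shows that $\Xi\in\A$.

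Differentiating $S=\ln(R/b)-R^{-1}\sum_{i}x_{i}\ln y_{i}$ gives
\[
\D Z=\frac{b}{nm}\Big(-\frac{\N(y\eta\xi)}{r}+\frac{b}{\beta r^{2}}\N(y\eta)\N(y\xi)\Big).
\]
Here $\N(y\xi)\in\A$, because its mean is $(\ell\beta/b)(\psi_{0}(\beta+1)-\ln\beta)=O(1)$. Consequently,
\begin{equation}\label{eq:DZ}
\D Z=-\mu+\frac{Y_{0}}{m},\qquad\mu=\frac{b}{nm}\E[\N(y\eta\xi)],\qquad Y_{0}\in\A.
\end{equation}

We show that $\mu\geq c$. By~(\ref{eq:ER}), $\E[R_{l}]/m$ for $l=1,2,3$ is a polynomial of degree $l$ in $(a,m)$. The parts of top degree are
\[
a+\tfrac12m,\qquad a^{2}+2am+\tfrac23m^{2},\qquad a^{3}+\tfrac92a^{2}m+\tfrac92am^{2}+\tfrac98m^{3}.
\]
Thus
\[
\E[R_{1}]\E[R_{3}]-\E[R_{2}]^{2}=m^{3}\big(a^{3}+\tfrac{17}{12}a^{2}m+\tfrac{17}{24}am^{2}+\tfrac{17}{144}m^{3}\big)+O(m^{2}n^{3})\geq cm^{3}n^{3}.
\]
The quadratic $\E[\sum_{i}x_{i}(x_{i}-b)^{2}]$ in $b$ is at least $\E[R_{3}]-\E[R_{2}]^{2}/\beta\geq cm^{2}n^{2}$. Equivalently, $\E[\N(y\eta^{2})]\geq cm$. Since $\eta\xi\geq2\eta^{2}/(1+y)$, the Cauchy-Schwarz inequality and~(\ref{eq:lin}) give
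\[
\E[\N(y\eta\xi)]\geq\frac{2\,\E[\N(y\eta^{2})]^{2}}{\E[\N(y(1+y)\eta^{2})]}\geq cm.
\]
So $\mu\geq c$. Now $\mu+O(1/m)=\E[\Xi Z]\leq C\|Z\|_{2}$, which proves the variance bound.

For $Y\in\A$, integration by parts applied to $Y\ee^{\ii tZ}$ gives, by~(\ref{eq:DZ}),
\[
\E[Y\ee^{\ii tZ}]=\frac{1}{\ii t\mu}\E\big[(\D Y+\Xi Y)\ee^{\ii tZ}\big]+\frac{1}{m\mu}\E\big[Y_{0}Y\ee^{\ii tZ}\big].
\]
Both $\D Y+\Xi Y$ and $Y_{0}Y$ lie in $\A$. Iterating $j$ times from $Y=1$ proves~(\ref{eq:decay}).
\end{proof}

The last lemma will remove the trace. Its first part is a classical principle of James and Mayne~\cite{JM62}, and its second part is a formal version of Laplace's method. Let a random vector $Y$ of fixed dimension depend on a parameter $N\to\infty$. We call $Y$ \emph{regular} if its joint cumulants of each order $k\geq1$ are $O(N^{1-k})$. We say that $Y$ has \emph{limit series} $\Lambda$ if the formal power series $\Lambda_{N}(\theta)=N^{-1}\ln\E[\ee^{N\theta\cdot Y}]$ converges coefficientwise to $\Lambda$.

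\begin{lemma}\label{l:transfer}
Let $Y$ be regular and let $V$ be a random variable. Suppose that for each $j$ there is a polynomial $g_{j}$, with degree and coefficients bounded in $N$, such that $\|V-g_{j}(Y)\|_{p}=O(N^{-j})$ for every fixed $p$. Then $V$ is regular.

Suppose in addition that $Y$ has limit series $\Lambda$, that $V=g(Y)$ for a fixed $g$ analytic near $\nabla\Lambda(0)$, and that the $g_{j}$ are Taylor polynomials of $g$ at $\E[Y]$, of orders tending to infinity with $j$. Then $V$ has a limit series $\Lambda_{V}$, given by
\begin{equation}\label{eq:saddle}
\Lambda_{V}'(t)=g(v(t)),\qquad v(t)=\nabla\Lambda\big(t\nabla g(v(t))\big).
\end{equation}
\end{lemma}

\begin{proof}
By H\"older's inequality, replacing $V$ by $g_{j}(Y)$ changes a given cumulant by $O(N^{-j})$. Each coefficient in~(\ref{eq:saddle}) involves finitely many derivatives of $g$. We may therefore assume that $V=g(Y)$ is a polynomial with bounded coefficients, which converge in the second part.

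By the Leonov-Shiryaev formula~\cite{LS59}, a joint cumulant of $k$ monomials in $Y$ is a sum of products $\prod_{B\in\pi}\kappa(B)$. The sum is over the partitions $\pi$ of all the factors that connect the $k$ monomials. Such a partition has $\sum_{B\in\pi}(|B|-1)\geq k-1$. Thus any finite family of polynomials in $Y$ is regular, and it has a limit series if $Y$ does.

For a polynomial $f$, consider the formal series in $t$
\[
\langle f\rangle=\frac{\E[f(Y)\ee^{NtV}]}{\E[\ee^{NtV}]}=\sum_{j\geq0}\frac{(Nt)^{j}}{j!}\kappa\big(f(Y),\underbrace{V,\dots,V}_{j}\big).
\]
Its coefficients converge, and $\langle f_{1}f_{2}\rangle-\langle f_{1}\rangle\langle f_{2}\rangle=O(1/N)$ coefficientwise. Hence $\langle f\rangle\to f(v(t))$, where $v=\lim\langle Y\rangle$. Taking $f=g$ gives the first equation in~(\ref{eq:saddle}).

The moment-cumulant relation reads $\E[Y_{i}f(Y)]=\E[(\partial_{i}\Lambda_{N})(N^{-1}\nabla)f(Y)]$ for polynomials $f$. Apply it coefficientwise to $f=\ee^{Ntg}$. At each order in $t$ only finitely many terms occur, and we get $\langle Y_{i}\rangle=\langle(\partial_{i}\Lambda_{N})(t\nabla g)\rangle+O(1/N)$. The limit is the second equation.
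\end{proof}

\subsection{Proof of Proposition~\ref{p:exact}}\label{sec:P1}
\begin{proof}
Taylor expansion of~(\ref{eq:basis}) gives
\[
PX_{l}z^{j-m}=\sum_{i=0}^{m-1}M_{i,j}(l)z^{i-m},\qquad0\leq j\leq m,
\]
with the coefficients~(\ref{eq:M}). The constant function $1$ corresponds to $j=m$, and the residue selects $i=m-1$. In these coordinates, (\ref{eq:blocks}) is~(\ref{eq:exact}).
\end{proof}

\subsection{Proof of Corollary~\ref{c:exact}}\label{sec:C1}
\begin{proof}
Since $R_{l}=R^{l}\tr\rho^{l}$ and $R$ is independent of $\lambda$,
\begin{equation}\label{eq:fixed}
\E\Big[\prod_{i=1}^{k}\tr\rho^{l_{i}}\Big]=\frac{\Gamma(\beta)}{\Gamma(\beta+L)}\E\Big[\prod_{i=1}^{k}R_{l_{i}}\Big].
\end{equation}
Expand the last moment in cumulants and use $\partial_{l}\tr\rho^{l}|_{l=1}=-S$. This gives~(\ref{eq:Sk}).

Put $l_{i}=1+\epsilon_{i}$ and $\epsilon=\sum_{i}\epsilon_{i}$, and work modulo all $\epsilon_{i}^{2}$. The left side of~(\ref{eq:fixed}) is then $\E[\ee^{-\epsilon S}]$. The entries $M_{i,j}(l_{B})$ involve the coefficients of $z^{0},\dots,z^{m-1}$ in
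\[
\frac{\Gamma(a+z+l_{B})}{\Gamma(a+z)}=\prod_{\nu=0}^{|B|-1}(a+z+\epsilon_{B}+\nu)\cdot\exp\Big(\sum_{j\geq1}\psi_{j-1}(a+z)\frac{\epsilon_{B}^{j}}{j!}\Big).
\]
Here $\psi_{0}(a)$ occurs only through the factor $\ee^{\psi_{0}(a)\epsilon_{B}}$. Moreover, $\Gamma(\beta+1+\epsilon)/\Gamma(\beta+L)$ is rational. It follows that the $k$-th Taylor coefficient of
\[
\E[\ee^{-\epsilon S}]\,\ee^{-\psi_{0}(a)\epsilon}\,\frac{\Gamma(\beta+1+\epsilon)}{\Gamma(\beta+1)}
\]
is a polynomial of degree at most $k$ in $\psi_{1}(a),\dots,\psi_{m+k-2}(a)$, with coefficients rational in $a$. Taking the logarithm preserves this property and gives the stated form of $\kappa_{k}(S)$.

For the variance, (\ref{eq:det}) gives
\[
\kappa(R_{l_{1}},R_{l_{2}})=\E[R_{l_{1}+l_{2}}]-\tr\big(M(l_{1})M(l_{2})\big).
\]
Differentiating at $l_{1}=l_{2}=1$ and using~(\ref{eq:ER}) and~(\ref{eq:M}) gives~(\ref{eq:varT}). Finally, (\ref{eq:TS}) and the gamma law give
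\[
\E[T^{2}]=\beta(\beta+1)\Big(\psi_{1}(\beta+2)+\kappa_{2}(S)+\big(\psi_{0}(\beta+2)-\E[S]\big)^{2}\Big).
\]
Substituting $\psi_{0}(\beta+2)-\E[S]=\E[T]/\beta+1/(\beta+1)$ yields~(\ref{eq:varS}).
\end{proof}

\subsection{Proof of Proposition~\ref{p:limit}}\label{sec:P2}
\begin{proof}
By~(\ref{eq:da}) with $j=0$ and Vitali's theorem, it suffices to treat real $l_{i}$. By~(\ref{eq:da}) with $j=1$, it suffices to treat $a=1$. Write $F_{m}(a)$ for the series~(\ref{eq:F}), and let a subscript $B$ denote the coefficient of $t^{B}$. We use two exact identities.

With $\omega$ as in the proof of Lemma~\ref{l:op}, define
\[
\tau_{m}(a,w)=\det\Big(\partial_{a}^{i}(-\partial_{w})^{j}\int_{0}^{\infty}x^{a-1}\ee^{-wx}\omega(x)\dd x\Big)_{i,j=0}^{m-1}.
\]
The Desnanot-Jacobi identity gives $\tau_{m+1}\tau_{m-1}/\tau_{m}^{2}=-\partial_{a}\partial_{w}\ln\tau_{m}$. At $w=1$, the determinant $\tau_{m}$ is $\ee^{F_{m}}$ times~(\ref{eq:norm}), and rescaling $x$ shows that $-\partial_{w}\ln\tau_{m}=\beta+\mathcal{L}F_{m}$. Since $\partial_{a}\beta=m$, we obtain the first identity,
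\begin{equation}\label{eq:toda}
F_{m+1}-2F_{m}+F_{m-1}=\ln\Big(1+\frac{1}{m}\mathcal{L}\,\partial_{a}F_{m}\Big).
\end{equation}
By~(\ref{eq:basis}), the right side of~(\ref{eq:blocks}) is continuous down to $a=0$. It depends on $(m,a)$ only through $G$. As $z^{m}\Gamma(z)=z^{m-1}\Gamma(1+z)$, we obtain the second identity,
\begin{equation}\label{eq:boundary}
F_{m}(0^{+})=F_{m-1}(1).
\end{equation}

Put $\Delta_{m}=F_{m}(1)-F_{m-1}(1)$ and $\delta_{B}=l_{B}-|B|$, so that $|\delta_{B}|<1/100$. By~(\ref{eq:boundary}), $\Delta_{m}=\int_{0}^{1}\partial_{a}F_{m}\dd a$. Hence~(\ref{eq:da}) gives
\begin{equation}\label{eq:diff}
\Delta_{m,B}=O(m^{\delta_{B}+1}),\qquad\Delta_{m,B}=\partial_{a}F_{m,B}(1)+O(m^{\delta_{B}}).
\end{equation}
We show by induction on $|B|$ that $m^{-\delta_{B}-1}\Delta_{m,B}$ has a limit $p_{B}$. Write $A(l)=l^{l}/\Gamma(l)$. For $B=\{i\}$, (\ref{eq:one}) gives $p_{B}=A(l_{i})/l_{i}$. For $|B|\geq2$, equations~(\ref{eq:toda}) and~(\ref{eq:diff}) and the induction hypothesis give
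\[
\Delta_{m+1,B}=\Big(1+\frac{l_{B}}{m}\Big)\Delta_{m,B}+(w_{B}+o(1))m^{\delta_{B}},\qquad w_{B}=[t^{B}]\ln\Big(1+\sum_{\emptyset\neq B'\subsetneq B}l_{B'}p_{B'}t^{B'}\Big).
\]
The sequence $\Delta_{m,B}\Gamma(m)/\Gamma(m+l_{B})$ therefore has increments $(w_{B}+o(1))m^{-|B|}$. It tends to zero by~(\ref{eq:diff}). Summing the increments from $m$ to infinity shows that $p_{B}$ exists and equals $-w_{B}/(|B|-1)$. Equivalently,
\begin{equation}\label{eq:rec}
(\delta_{B}+1)p_{B}=[t^{B}]\ln\Big(1+\sum_{B'\neq\emptyset}l_{B'}p_{B'}t^{B'}\Big),
\end{equation}
and this recursion determines all $p_{B}$ from the singletons.

To solve it, let $\zeta$ be the series with $\zeta=1+\sum_{i}t_{i}A(l_{i})\zeta^{l_{i}}$. Lagrange inversion gives, for $B\neq\emptyset$,
\[
[t^{B}]\zeta=\frac{\Gamma(l_{B}+1)}{\Gamma(\delta_{B}+2)}\prod_{i\in B}A(l_{i}),\qquad[t^{B}]\ln\zeta=\frac{\Gamma(l_{B})}{\Gamma(\delta_{B}+1)}\prod_{i\in B}A(l_{i}).
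\]
Thus $p_{B}=l_{B}^{-1}[t^{B}]\zeta$ solves~(\ref{eq:rec}) and has the correct values on singletons. Summing $\Delta_{m,B}$ over $m$ gives $m^{-\delta_{B}-2}F_{m,B}(1)\to p_{B}/(\delta_{B}+2)$. For $B=\{1,\dots,k\}$, this is~(\ref{eq:limit}).
\end{proof}

\subsection{Proof of Theorem~\ref{t:cum}}\label{sec:T1}
\begin{proof}
The Taylor remainders of order $j\geq2$ of $1/r$, $\ln r$ and $r\ln r$ at $r=1$ are at most $C_{j}|r-1|^{j}(1+r^{-j})$. Since $1/r$ is bounded in every $L^{p}$, the approximation hypothesis of Lemma~\ref{l:transfer} holds in each of the three applications below.

(a) Take $N=m^{2}$, $\theta=m/\sqrt{\beta}\leq2$ and $Y=(U/m,(r-1)/\theta)$. By~(\ref{eq:Ulin}), Lemma~\ref{l:lin}, and $b/(\ell\sqrt{\beta})=O(1)$, the vector $Y$ is regular. By~(\ref{eq:ZU}),
\[
\frac{Z}{m}=\frac{Y_{1}+\theta^{-2}(r\ln r-r+1)}{r},\qquad r=1+\theta Y_{2}.
\]
The function $r\ln r-r+1$ vanishes to second order at $r=1$, so the Taylor coefficients and remainders in $Y$ are bounded uniformly in $\theta$. Hence $Z/m$ is regular, that is,
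\begin{equation}\label{eq:Zk}
\kappa_{k}(Z)=O(m^{2-k}).
\end{equation}
Together with Lemma~\ref{l:ibp}, this gives~(\ref{eq:bounds}).

(b) Take $N=\beta$, which is now asymptotic to $m^{2}/2$. With $\gamma$ denoting Euler's constant, put
\[
\tilde{T}=\partial_{l}\Big(\frac{m^{1-l}}{A(l)}R_{l}\Big)\Big|_{l=1}=T-(1+\gamma+\ln m)R,\qquad\tilde{S}=\ln r-\frac{\tilde{T}}{\beta r}=S+1+\gamma+\ln\frac{m}{\beta}.
\]
The convergence in Proposition~\ref{p:limit} is locally uniform, so it may be differentiated. It follows that $(\tilde{T}/\beta,r)$ has a limit series, and that
\[
\frac{\kappa_{k}(\tilde{T})}{\beta}\longrightarrow2\,\partial_{L}^{k}\frac{\Gamma(L)}{\Gamma(L-k+3)}\Big|_{L=k}.
\]
This limit is $-3/2$ for $k=1$ and $1/2$ for $k=2$. It vanishes for $k\geq3$, because the ratio is then a polynomial of degree $k-3$. So the limit series of $\tilde{T}/\beta$ has derivative $(t-3)/2$.

By Lemma~\ref{l:transfer}, $\tilde{S}$ has a limit series $\Lambda$. To identify it, we apply the lemma in the opposite direction. By independence, $(\tilde{S},r)$ has limit series $\Lambda(\theta_{1})-\ln(1-\theta_{2})$, and $\tilde{T}/\beta=r\ln r-r\tilde{S}$. Equations~(\ref{eq:saddle}) become
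\[
v_{2}\ln v_{2}-v_{2}v_{1}=\frac{t-3}{2},\qquad v_{1}=\Lambda'(-tv_{2}),\qquad\frac{1}{v_{2}}=1-t(\ln v_{2}+1-v_{1}).
\]
The first and third give $(1-t)v_{2}=1+t(t-3)/2$, so $v_{2}=1-t/2$. In terms of $\tau=-tv_{2}=2v_{2}(v_{2}-1)$, we obtain
\[
\Lambda'(\tau)=1+\ln v_{2}+\frac{1}{2v_{2}},\qquad\Lambda''(\tau)=\frac{1}{4v_{2}^{2}}.
\]
The series $1/v_{2}$ satisfies the Catalan equation $1/v_{2}=1-(\tau/2)/v_{2}^{2}$. Therefore
\[
\Lambda''(\tau)=\frac14\sum_{j\geq0}\frac{(2j+2)!}{(j+1)!\,(j+2)!}\Big(-\frac{\tau}{2}\Big)^{j}.
\]
Taking $j=k-2$ gives $\beta^{k-1}\kappa_{k}(S)\to(-1)^{k}2^{1-k}(2k-3)!/k!$, which is~(\ref{eq:Slimit}).
\end{proof}

The value $\Lambda'(0)=3/2$ gives $\E[S]=\ln m-\gamma-\ln2+1/2+o(1)$, in agreement with~\cite{Miller25}.

\subsection{Proof of Theorem~\ref{t:clt}}\label{sec:T2}
\begin{proof}
We first expand the characteristic function of $\overline{U}=U-\E[U]$. Let $K$ be the largest even integer not exceeding $m^{1/100}$, and put $H(z)=\sum_{k=2}^{K}\kappa_{k}(U)z^{k}/k!$. By~(\ref{eq:Ulin}) and Lemma~\ref{l:lin}, $|\kappa_{k}(U)|\leq(Ck)^{6k}m^{2-k}$ for $2\leq k\leq K$. For $|z|\leq\sqrt{K}$, the terms with $k\geq4$ therefore add up to
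\[
O(|z|^{2}K^{25}m^{-2})=O(|z|^{2}m^{-7/4}),
\]
and $|H(z)|\leq CK$. By Cauchy's estimate, the $j$-th Taylor coefficient of $\ee^{H}$ is at most $\ee^{CK}K^{-j/2}$ in modulus. For $j\leq K$, this coefficient is $\E[\overline{U}^{j}]/j!$.

Expand both $\E[\ee^{\ii t\overline{U}}]$ and $\ee^{H(\ii t)}$ through order $K-1$. The remainder of the former is at most $|t|^{K}\E[\overline{U}^{K}]/K!$. For real $|t|\leq K^{1/4}$, we get
\[
\big|\E[\ee^{\ii t\overline{U}}]-\ee^{H(\ii t)}\big|\leq3\ee^{CK}\big(|t|/\sqrt{K}\big)^{K}\leq t^{2}m^{-2},
\]
and hence
\begin{equation}\label{eq:cf}
\E[\ee^{\ii t\overline{U}}]=\ee^{-\kappa_{2}(U)t^{2}/2}\Big(1+\frac{\kappa_{3}(U)}{6}(\ii t)^{3}\Big)+O(t^{2}m^{-7/4}).
\end{equation}

Next, $\overline{U}-Z=(r-1)Z-(\chi-\E[\chi])/m$ is $O(1/m)$ in every $L^{p}$. Its conditional mean given $Z$ is zero, since $r$ and $Z$ are independent. Thus the characteristic functions of $\overline{U}$ and $Z$ differ by $O(t^{2}m^{-2})$, and their second and third cumulants differ by $O(m^{-2})$. So~(\ref{eq:cf}) holds with $Z$ in place of both $\overline{U}$ and $U$.

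We have $W=Z/\sqrt{\kappa_{2}(Z)}$. By Lemma~\ref{l:ibp} and~(\ref{eq:Zk}), $c\leq\kappa_{2}(Z)\leq C$ and $\kappa_{3}(W)=O(1/m)$. Esseen's smoothing inequality~\cite[Section XVI.3]{Feller} bounds the left side of~(\ref{eq:edge}) by
\[
\frac{1}{\pi}\int_{-m^{2}}^{m^{2}}\left|\E[\ee^{\ii tZ}]-\ee^{-\kappa_{2}(Z)t^{2}/2}\Big(1+\frac{\kappa_{3}(Z)}{6}(\ii t)^{3}\Big)\right|\frac{\dd t}{|t|}+\frac{C}{m^{2}}.
\]
The range $|t|\leq K^{1/4}$ contributes $O(K^{1/2}m^{-7/4})=O(m^{-3/2})$. The rest contributes $O(m^{-2})$, by~(\ref{eq:decay}) with a sufficiently large fixed $j$ and by the decay of the Gaussian term. This proves~(\ref{eq:edge}).

Since $\sup|\Phi'''|=1/\sqrt{2\pi}$, it follows that
\[
d_{m,\alpha}=\frac{|\kappa_{3}(W)|}{6\sqrt{2\pi}}+O(m^{-3/2}).
\]
This is $O(1/m)$ uniformly in $\alpha$. Because $d_{m,\alpha}\leq1$, enlarging $C$ covers the remaining values $m\geq2$. If $\alpha=o(m)$, then~(\ref{eq:Slimit}) gives $m\kappa_{3}(W)\to-2\sqrt{2}$, and so $m\,d_{m,\alpha}\to1/(3\sqrt{\pi})$.
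\end{proof}

\end{document}
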